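\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\bQ}{{\mathbb Q}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\vxi}{{\underline{\xi}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Network Alignment for Multiple Unicasts:\\
The Block Length Needed for Exactly Half Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interference alignment gives each of $K$ unit-mincut unicast sessions in a directed acyclic network a rate that tends to $1/2$ as the block length grows, provided that no direct transfer function is a rational function of the interference transfer functions. We show that the limit can be removed by designing the coding coefficients. Under the same assumption, taken over the rationals, rate exactly $1/2$ is achievable over infinitely many prime fields with block length $2^{\lfloor\log_2(K+1)\rfloor}\le K+1$, whatever the size of the network. This length is optimal for every sufficiently large $K$. We construct a network that satisfies the assumption and in which every vector linear code of rate $1/2$, over any field, has length divisible by this number.
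\end{abstract}

\begin{IEEEkeywords}
interference alignment, multiple unicasts, block length, vector linear network coding, Galois groups.
\end{IEEEkeywords}

\section{Introduction}
Linear network coding turns a network with several unicast sessions into an interference channel whose gains are polynomials in the coding coefficients \cite{KM}. Das, Vishwanath, Jafar and Markopoulou \cite{DVJM} applied the alignment scheme of Cadambe and Jafar \cite{CJ} to this channel. For three sessions of mincut one, under algebraic assumptions on the gains, they deliver $n+1$, $n$ and $n$ symbols in $2n+1$ channel uses. They also point to an extension to $K$ sessions. In these schemes the symmetric rate reaches $1/2$ only in the limit. For wireless channels with random gains and $K\ge4$, this is unavoidable for linear schemes \cite{LO}. In a wired network the designer chooses the coefficients, so one may ask whether $1/2$ can be attained, and at what length.

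Earlier answers concern three sessions or special topologies. The assumptions of \cite{DVJM} were reduced to finitely many conditions in \cite{Meng1,Meng2,Han}, and \cite{Meng1} attains rate $1/2$ in two channel uses when a certain ratio of gains is constant. Closest to our work, Ramakrishnan \emph{et al.} \cite{Rama} proposed designing the coefficients of two channel uses so as to imitate ergodic alignment \cite{Nazer}. They also showed that, for three unit-mincut sessions, other schemes achieve $1/2$ whenever alignment is feasible. Hong and Caire \cite{HC} give a three-session scheme of length four with matrix coefficients. In index coding, two channel uses over a large field suffice whenever rate $1/2$ is feasible \cite{MCJ}. For general $K$, we know of no earlier result showing that the limit of asymptotic network alignment is attained at any finite length.

In this paper we determine the worst-case length for all large $K$. Let
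\[
n_K=2^{\lfloor\log_2(K+1)\rfloor}.
\]
We use a single assumption, (A) below, which is the condition that keeps signal and interference apart in the asymptotic scheme.
\begin{itemize}
\item Under (A), there is a code of rate exactly $1/2$ and length $n_K$ over infinitely many prime fields (Theorem \ref{thm:upper}). It has the symbol-extension form of \cite{DVJM}. Length $2$ suffices when $K=3$, and length $O(\epsilon^{-2}\log K)$ suffices for rate $1/2-\epsilon$.
\item For every $K\ge2^{56}-1$, some network satisfying (A) has no shorter linear code of rate $1/2$ (Theorem \ref{thm:lower}). This holds over every field, and even if the relays apply arbitrary matrices to whole blocks.
\end{itemize}
In particular, two channel uses do not suffice in general.

Our code uses Galois conjugates of one coefficient vector in successive channel uses. As in ergodic alignment, the interference gains stay fixed while the direct gains move. The underlying contrast, between cross gains inside a field and direct gains outside it, appears for Gaussian channels in \cite{EO}; see also \cite{Gul}. Networks that force long vector codes are known \cite{LL,DR}. What is new in our example is that it satisfies (A) and meets the upper bound exactly.

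Section \ref{sec:model} sets up the model. Section \ref{sec:upper} constructs the codes, and Section \ref{sec:lower} constructs the networks that need them. Sections \ref{sec:disc} and \ref{sec:conc} discuss the scope of the results and conclude.

\section{System Model}\label{sec:model}
A network is a directed acyclic graph whose links each carry one symbol per channel use, without error or delay. There are $K\ge2$ sessions with independent messages, and session $i$ goes from $S_i$ to $D_i$. Each session has mincut one. As in \cite{Meng1,Han}, each source has a single outgoing link and each destination a single incoming link. These links carry the scalar inputs and outputs of \cite{DVJM}.

In a \emph{$(k,n)$ linear code} over a field $\bF$, each message lies in $\bF^k$, where $k\ge1$. Each link carries a vector in $\bF^n$ that is a linear function of the inputs to its tail, and each destination recovers its message by a linear map. The \emph{rate} is $k/n$ and the \emph{length} is $n$.

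Let $\vxi$ be the vector of scalar coding coefficients, regarded as variables. There is one for each pair of consecutive links, together with a scaling $\alpha_j$ at each $S_j$ and a scaling $\beta_i$ at each $D_i$. The transfer function $m_{ij}(\vxi)\in\bZ[\vxi]$ is the sum, over all paths from $S_j$ to $D_i$, of the product of the coefficients on the path. It has degree at most one in each variable.

A \emph{symbol-extension code} is a linear code in which only the terminals mix different channel uses. It is given by assignments $\vxi^{(1)},\ldots,\vxi^{(n)}$ and $n\times k$ precoding matrices $\bV_j$. If the messages are $\bz_1,\ldots,\bz_K$, then $D_i$ receives
\begin{equation}\label{eqn:io}
\sum_{j=1}^K\bM_{ij}\bV_j\bz_j,\qquad
\bM_{ij}=\mathrm{diag}\big(m_{ij}(\vxi^{(t)})\big)_{t=1}^n .
\end{equation}

Define the fields
\[
\cE=\bQ(\vxi),\qquad \cL=\bQ(m_{ij}:i\ne j).
\]
Our assumption is the following.
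\begin{description}
\item[(A)] $m_{ii}\notin\cL$ for $i=1,\ldots,K$.
\end{description}
To see where it comes from, let $\mathcal P_\ell$ be the span of the monomials of degree at most $\ell$ in the interference transfer functions. Asymptotic alignment precodes along a basis of $\mathcal P_\ell$. At $D_i$, the interference then lies in $\mathcal P_{\ell+1}$ and the signal in $m_{ii}\mathcal P_\ell$. These spaces intersect trivially for all $\ell$ exactly when $m_{ii}\notin\cL$. In Section \ref{sec:three} we check that the hypotheses of both theorems of \cite{DVJM} imply (A).

Stating (A) over $\bQ$ corresponds to the large-$p$ regime of \cite{DVJM}. An identity violating (A) survives modulo all but finitely many primes. Hence (A) holds whenever its analogue over $\bF_p$ holds for arbitrarily large $p$.

\section{$K$ Unicast Sessions in at Most $K+1$ Channel Uses}\label{sec:upper}
Throughout this section we assume (A). We first set up a finite Galois group that fixes the interference. We then turn suitable lists of its elements into codes, and finally find a short list.

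\begin{lem}\label{lem:field}
There is a field $\cL'$ with $\cL\subseteq\cL'\subseteq\cE$ and $[\cE:\cL']<\infty$ that has the following property. If $m_{ii}$ has degree at most $2$ over $\cL'$, then its minimal polynomial over $\cL'$ has coefficients in $\cL$.
\end{lem}
\begin{IEEEproof}
Let $\underline t=(t_1,\ldots,t_r)$ be a transcendence basis of $\cE$ over $\cL$, possibly empty. Let $\phi_i$ be the monic minimal polynomial of $m_{ii}$ over $\cL(\underline t)$. Choose an odd prime $q$ larger than the degrees of the numerators and denominators of all coefficients of $\phi_1,\ldots,\phi_K$. Put $\cL'=\cL(t_1^q,\ldots,t_r^q)$.

The degree $[\cL(\underline t):\cL']=q^r$ is odd, so an irreducible polynomial of degree at most $2$ over $\cL'$ stays irreducible over $\cL(\underline t)$. Thus, if $m_{ii}$ has degree at most $2$ over $\cL'$, its minimal polynomial is $\phi_i$, and the coefficients of $\phi_i$ lie in $\cL'$. An element of $\cL'$ that depends on $t_j$ has degree at least $q$ as a rational function of $t_j$. By the choice of $q$, the coefficients depend on no $t_j$.
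\end{IEEEproof}

Let $\widetilde\cE$ be the Galois closure of $\cE$ over $\cL'$, and let $\Gamma$ be its Galois group. Let $\Gamma_i$ be the stabilizer of $m_{ii}$. By (A) and Lemma \ref{lem:field}, we have $m_{ii}\notin\cL'$. Hence each $\Gamma_i$ is a proper subgroup of the finite group $\Gamma$.

\begin{lem}\label{lem:code}
Let $\sigma_1,\ldots,\sigma_n\in\Gamma$ and $1\le k\le n/2$. Suppose that, for each $i$, no value occurs more than $n-k$ times in the list $\sigma_1(m_{ii}),\ldots,\sigma_n(m_{ii})$. Then there is a $(k,n)$ symbol-extension code over $\bF_p$ for infinitely many primes $p$, in which all sources use the same precoding matrix.
\end{lem}
\begin{IEEEproof}
We first work over $\widetilde\cE$ and set $\vxi^{(t)}=\sigma_t(\vxi)$. The transfer functions have integer coefficients, so $m_{ij}(\vxi^{(t)})=\sigma_t(m_{ij})$. Therefore $\bM_{ij}$ is a scalar matrix for $i\ne j$. If all sources use one matrix $\bV$, all interference in (\ref{eqn:io}) lies in the column span of $\bV$. So $D_i$ can decode if
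\begin{equation}\label{eqn:rank}
\mathrm{rank}[\bV\quad\bM_{ii}\bV]=2k .
\end{equation}

Fix $i$, and order the channel uses so that equal diagonal entries of $\bM_{ii}$ are consecutive. By hypothesis, the entries in positions $t$ and $t+n-k$ differ for $t=1,\ldots,k$. These $k$ pairs of positions are disjoint. Taking their indicator vectors as the columns of $\bV$ gives (\ref{eqn:rank}). Thus some $2k\times2k$ minor $\Delta_i$ of $[\bV\ \ \bM_{ii}\bV]$ is a non-zero polynomial in the entries of $\bV$. Since $\widetilde\cE$ is infinite, one choice of $\bV$ makes all of $\Delta_1,\ldots,\Delta_K$ non-zero.

To pass to $\bF_p$, let $R\subset\widetilde\cE$ be the ring generated by the entries of $\bV$, the entries of the $\vxi^{(t)}$, and the elements $1/\Delta_i$. By the Nullstellensatz, $R\otimes\bQ$ maps onto a number field $\bQ(\theta)$, where we may take $\theta$ to be an algebraic integer. The image of $R$ lies in $\bZ[\theta,1/N]$ for some integer $N\ge1$. Like every non-constant integer polynomial, the minimal polynomial of $\theta$ has a root modulo infinitely many primes $p$. For each such $p\nmid N$ we obtain a homomorphism $R\to\bF_p$. It keeps the interference matrices scalar and the $\Delta_i$ invertible, so it gives the required code.
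\end{IEEEproof}

The next lemma uses the subproduct device of computational group theory \cite{BLS}. For elementary abelian $2$-groups, its counting step is the bound of Bose and Burton \cite{BB}.

\begin{lem}\label{lem:group}
If $K\le2^{d+1}-2$, there is a list of $2^d$ elements of $\Gamma$ such that no left coset of any $\Gamma_i$ contains more than half of the list.
\end{lem}
\begin{IEEEproof}
Consider any $r\ge1$ of the subgroups. A uniformly random element of $\Gamma$ lies in at most $r/2$ of them on average, and the identity lies in all $r$. So some element lies in strictly fewer than $r/2$. If $r\le2^{j+1}-2$, this element lies in at most $2^j-2$ of them. Select it, discard the subgroups that do not contain it, and repeat, selecting arbitrary elements once none remain. After $d$ rounds we have $\tau_1,\ldots,\tau_d$ such that no $\Gamma_i$ contains all of them.

Take the list
\[
\sigma_x=\tau_1^{x_1}\cdots\tau_d^{x_d},\qquad x\in\{0,1\}^d .
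\]
Fix $i$, and let $j$ be the largest index with $\tau_j\notin\Gamma_i$. Then $\sigma_x\Gamma_i=\tau_1^{x_1}\cdots\tau_j^{x_j}\Gamma_i$, and flipping $x_j$ changes this coset. The list therefore splits into pairs whose members lie in different cosets.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Consider a $K$-session network satisfying (A). For infinitely many primes $p$, it has a symbol-extension code over $\bF_p$ of rate exactly $1/2$ and length $n_K\le K+1$.
\end{thm}
\begin{IEEEproof}
For $d=\lfloor\log_2(K+1)\rfloor$ we have $K\le2^{d+1}-2$. Moreover, $\sigma(m_{ii})=\sigma'(m_{ii})$ iff $\sigma\Gamma_i=\sigma'\Gamma_i$. Apply Lemma \ref{lem:code} to the list from Lemma \ref{lem:group}, with $n=2^d$ and $k=n/2$.
\end{IEEEproof}

A small loss in rate allows a much shorter code.

\begin{thm}\label{thm:approx}
Assume (A), let $0<\epsilon<1/2$, and let $n>\ln(3K)/(2\epsilon^2)$ be even. For infinitely many primes $p$, there is a symbol-extension code over $\bF_p$ of length $n$ and rate at least $1/2-\epsilon$.
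\end{thm}
\begin{IEEEproof}
Divide the left cosets of each $\Gamma_i$ into at most three classes, each containing at most half of the cosets. Draw $\sigma_1,\ldots,\sigma_n$ independently and uniformly from $\Gamma$. By Hoeffding's inequality, the probability that some class receives more than $(1/2+\epsilon)n$ draws is at most $3Ke^{-2\epsilon^2n}<1$. Apply Lemma \ref{lem:code} with $k=\lceil(1/2-\epsilon)n\rceil$.
\end{IEEEproof}

\subsection{The case of three sessions}\label{sec:three}
Let $K=3$. Let $\vxi_0$ consist of the variables other than the six scalings, and put $\cE_0=\bQ(\vxi_0)$. Then $m_{ij}\in\beta_i\alpha_j\cE_0$. Form a graph on the six scalings by joining $\beta_i$ to $\alpha_j$ whenever $i\ne j$ and $m_{ij}\ne0$. It is a subgraph of a hexagon.

Choose a maximal forest in this graph. Let $\underline y$ list the transfer functions on its edges, and let $\underline\rho$ list one scaling from each of its trees. Solving for the other scalings along the trees gives $\cE=\cE_0(\underline y,\underline\rho)$. The six elements of $\underline y,\underline\rho$ are therefore algebraically independent over $\cE_0$.

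\emph{Case I: all interference transfer functions are non-zero.} Here $\cL=\bQ(\eta,\underline y)$, where
\[
\eta=\frac{m_{12}m_{23}m_{31}}{m_{21}m_{13}m_{32}}\in\cE_0 .
\]
Assumptions (A2)--(A4) of \cite{DVJM}, read over $\bQ$, say that
\[
\frac{m_{11}m_{32}}{m_{12}m_{31}},\quad
\frac{m_{22}m_{31}}{m_{21}m_{32}},\quad
\frac{m_{33}m_{21}}{m_{23}m_{31}}
\]
lie outside $\bQ(\eta)$. These ratios belong to $\cE_0$, and $\cE_0\cap\cL=\bQ(\eta)$. So (A2)--(A4) are equivalent to (A).

\emph{Case II: some interference transfer function is zero.} Here the graph is a forest and $\cL=\bQ(\underline y)$. In \cite{DVJM}, each zero function $m_{ij}$ is replaced by a new variable, which we may write as $\beta_i\alpha_j\zeta_{ij}$ with $\zeta_{ij}$ new. By Case I, the modified (A2)--(A4) say that no $m_{ii}$ lies in the field generated by $\cL$ and these replacements. This implies (A).

\begin{thm}\label{thm:three}
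A three-session network satisfying (A) has a $(1,2)$ symbol-extension code over $\bF_p$ for infinitely many primes $p$.
\end{thm}
\begin{IEEEproof}
We claim that $\cE$ has degree at most $3$ over a purely transcendental extension of $\cL$. In Case II, and in Case I with $\eta$ constant, $\cE=\cL(\vxi_0,\underline\rho)$ is itself such an extension. Otherwise $\eta$ depends on some variable of $\vxi_0$, and has degree at most $3$ in it. Let $\vxi_1$ list the other variables of $\vxi_0$. Then $[\cE:\cL(\vxi_1,\underline\rho)]\le3$. Counting transcendence degrees shows that $\vxi_1,\underline\rho$ are algebraically independent over $\cL$, which proves the claim. Adjoining independent variables preserves the degree of a finite extension. Hence every finite extension of $\cL$ inside $\cE$ has degree at most $3$.

Suppose that $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$, and let $\nu_i\ge2$ be the index of $\Gamma_i$. Since $|\Gamma_j\cap\Gamma_1|\ge|\Gamma_j|/\nu_1$, the subgroup $\Gamma_j$ covers at most a fraction $1/\nu_j$ of $\Gamma\setminus\Gamma_1$. It follows that $\nu_2=\nu_3=2$ and $\Gamma_2\ne\Gamma_3$, as in Scorza's classical theorem. Thus $[\cL'(m_{22},m_{33}):\cL']=4$. By Lemma \ref{lem:field}, both $m_{22}$ and $m_{33}$ are algebraic over $\cL$. They generate a finite extension of $\cL$ of degree at least $4$ inside $\cE$, a contradiction.

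So some $\sigma\in\Gamma$ moves all three direct transfer functions. Apply Lemma \ref{lem:code} to the identity and $\sigma$.
\end{IEEEproof}

\section{Networks That Need Length $n_K$}\label{sec:lower}
We now show that Theorem \ref{thm:upper} is best possible for large $K$, even among all linear codes.

\begin{thm}\label{thm:lower}
For every $K\ge2^{56}-1$, there is a $K$-session network with the following properties.
\begin{itemize}
\item[(i)] It satisfies (A), and its symmetric capacity is $1/2$.
\item[(ii)] Every linear code of rate $1/2$, over any field, has length divisible by $n_K$.
\end{itemize}
\end{thm}

It suffices to treat $K=2^d-1$ with $d\ge56$. For $2^d-1<K\le2^{d+1}-2$ we add isolated sessions, which changes neither $n_K$ nor the two properties.

The network has one session for each non-zero $\gamma\in\bF_2^d$. From a code of rate $1/2$ we will extract matrices $X_1,\ldots,X_d$. The network also contains the sums $I+X_j$, and these force the matrices to commute and the characteristic to differ from $2$. Session $\gamma$ then forces the spectrum of $\prod_jX_j^{\gamma_j}$ to be symmetric about zero. All these symmetries together require $2^d$ to divide the length.

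\subsection{Construction}
The \emph{core} has $3d+1$ \emph{hubs}, named $o$ and $a_j,b_j,c_j$ for $1\le j\le d$. Its \emph{arcs} are
\[
o\to a_j\to c_j,\qquad o\to b_j\to c_j .
\]
Each hub is a single link of the network. An arc $r\to r'$ is a link from the head of $r$ to the tail of $r'$.

The following bookkeeping determines how the terminals are attached. Let $e_1,\ldots,e_d$ be the unit vectors of $\bF_2^d$. Let $H_1$ be the span of the first $\lfloor d/2\rfloor$ of them and $H_2$ the span of the rest. The set of \emph{labels} is
\[
\Lambda=H_1\cup H_2\cup\{e_i+e_j:i\ne j\}.
\]
Setting a coordinate of a label to zero gives another label.

A \emph{place} is a pair $(r,i)$, where $r$ is a hub and $i\in\{0,\ldots,d\}$ is a \emph{sheet}. A \emph{point} is a triple $(r,i,g)$ consisting of a place and a label. A \emph{step} is one of the following ordered pairs of places, and it has a \emph{shift} $\delta\in\bF_2^d$.
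\begin{description}
\item[(S1)] $(r,i)\to(r,i)$, with shift $0$.
\item[(S2)] $(r,i)\to(r',i)$ for an arc $r\to r'$. The shift is $e_j$ if the arc is $o\to b_j$, and $0$ otherwise.
\item[(S3)] $(o,0)\to(c_i,i)$ for $1\le i\le d$, with shift $0$.
\end{description}
There are $7d^2+9d+1\le8d^2$ steps. An ordered pair of points lies \emph{along} a step if their places form that step. If their labels are $g$ and $h$, the \emph{charge} of the pair is $g+h+\delta$.

A session is specified by a start point and an end point. For each $i=1,\ldots,d$ there is a \emph{special} session from $(o,i,0)$ to $(c_i,0,0)$. It lies along no step, and we assign it the charge $e_i$. The other $2^d-1-d$ sessions are called \emph{ordinary} and are given by the next lemma.

\begin{lem}\label{lem:hall}
One can choose, for each $\gamma\in\bF_2^d$ of weight at least $2$, one session of charge $\gamma$ along some step, so that the following holds. For every step and every $g\in\Lambda$, some session along that step has start label $g$, and some session along it has end label $g$.
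\end{lem}
\begin{IEEEproof}
A \emph{request} consists of a step, a label $g$, and a side (start or end). Put $H(g)=H_1$ if $g\in H_2$, and $H(g)=H_2$ otherwise. By taking the other label in $H(g)$, we can serve the request with any charge in $g+\delta+H(g)$. At least $2^{\lfloor d/2\rfloor}-d-1$ of these candidates have weight at least $2$.

For a fixed step and side, a given $\gamma$ is a candidate for at most one label in $H_2$, at most one other label in $H_1$, and at most $\binom d2$ further labels. This makes at most $d^2$ labels, so $\gamma$ is a candidate for at most $16d^4$ requests. For $d\ge56$ we have $2^{\lfloor d/2\rfloor}-d-1\ge16d^4$. Hall's theorem therefore gives distinct charges of weight at least $2$ that serve all requests.

Write each unused $\gamma$ as $g+h$ with $g\in H_1$ and $h\in H_2$, and give it the session from $(o,0,g)$ to $(o,0,h)$.
\end{IEEEproof}

For each session $u$, add a link $S_u\to S'_u$ and a link from $S'_u$ to the tail of its start hub. Also add a link from the head of its end hub to a node $D'_u$, and a link $D'_u\to D_u$.

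Call an ordered pair $(u,v)$ of distinct sessions \emph{exposed} if the start of $u$ and the end of $v$ lie along a step and have charge $0$. For every other pair with $u\ne v$, add a \emph{bypass} link $S'_u\to D'_v$. These links act like side information in index coding \cite{MCJ}. The resulting network is acyclic, and every session has mincut one.

\subsection{Proof of Theorem \ref{thm:lower}(i)}
Let $\lambda_u$ be the gain from $S_u$ to its start hub, and $\mu_v$ the gain from the end hub of $v$ to $D_v$, including the scalings. Let $w(r,r')$ be the gain from hub $r$ to hub $r'$. Consider the $\lambda_u$, the $\mu_v$, the gains of the arcs, and the gains of the source-to-destination paths through the bypass links. Each is a monomial containing a variable that appears in none of the others. They are therefore algebraically independent.

Let $P_i$ and $Q_i$ be the gains of the paths $o\to a_i\to c_i$ and $o\to b_i\to c_i$. Put $f_0=1$ and $f_i=1+Q_i/P_i$, so that $w(o,c_i)=P_if_i$. If $u$ starts on sheet $i$, put $\tilde\lambda_u=\lambda_u/f_i$. If $v$ ends on sheet $i'$, put $\tilde\mu_v=\mu_vf_{i'}$. Take as new variables the arc gains, the $\tilde\lambda_u$, the $\tilde\mu_v$, and the functions $m_{vu}$ of the bypassed pairs. This change of variables is invertible, so the new variables are also algebraically independent.

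Suppose that there is no bypass from $u$ to $v$, and that the start of $u$ and the end of $v$ lie along a step. According as the step has type (S1), (S2) or (S3), $m_{vu}$ equals
\begin{equation}\label{eqn:mono}
\tilde\lambda_u\tilde\mu_v,\qquad
\tilde\lambda_u\tilde\mu_v\,w(r,r'),\qquad
\tilde\lambda_u\tilde\mu_vP_i .
\end{equation}
For the $i$th special session,
\begin{equation}\label{eqn:special}
m_{uu}=\tilde\lambda_u\tilde\mu_uP_if_i^2
=\tilde\lambda_u\tilde\mu_u\,(P_i+2Q_i+Q_i^2/P_i).
\end{equation}

Let $\chi:\bF_2^d\to\{\pm1\}$ be a character. Define an automorphism of the field generated by the new variables as follows. Multiply $\tilde\lambda_u$ by $\chi(g)$, where $g$ is the start label of $u$. Multiply $\tilde\mu_v$ by $\chi(h)$, where $h$ is the end label of $v$. Multiply $w(o,b_j)$ by $\chi(e_j)$, and fix the other new variables.

This automorphism multiplies each monomial in (\ref{eqn:mono}) by the value of $\chi$ at its charge. Hence it fixes every interference transfer function, whether exposed or bypassed. A session $u$ has a non-zero charge $\gamma$. By (\ref{eqn:mono}) and (\ref{eqn:special}), any $\chi$ with $\chi(\gamma)=-1$ moves $m_{uu}$. This proves (A), and Theorem \ref{thm:upper} shows that rate $1/2$ is achievable.

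For the converse we use a generalized network sharing cut \cite{GNS}. Along the step $(o,0)\to(o,0)$, take a session $u$ with start label $0$ and a session $v$ with end label $0$. They are distinct, and $(u,v)$ is exposed. Given all other messages, the symbols on link $o$ determine the input of $D_v$. Together with message $v$, they also determine the input of $D_u$. By Fano's inequality, the rates of $u$ and $v$ sum to at most $1$, whether or not the code is linear.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}(ii)}
Consider a $(k,n)$ linear code with $n=2k$ over a field $\bF$. Its correctness is a set of matrix identities, so we may extend scalars and assume that $\bF$ is algebraically closed.

\subsubsection{Each point has a subspace}
Let $B_u:\bF^k\to\bF^n$ be the map from message $u$ to its start hub. Let $A_v:\bF^n\to\bF^k$ be the map from the end hub of $v$ to the output of its decoder. Let $W(r,r')$ be the $n\times n$ transfer matrix from hub $r$ to hub $r'$, with $W(r,r)=I$. Suppose that $u$ starts at hub $r$ and $v$ ends at hub $r'$. When there is no bypass between them, correct decoding requires
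\[
A_vW(r,r')B_u=\begin{cases}I,&u=v,\\0,&(u,v)\text{ exposed.}\end{cases}
\]
In particular, $\mathrm{im}\,B_u$ and $\ker A_v$ have dimension $k$.

By Lemma \ref{lem:hall} applied to (S1), every point $x$ is the start of some session and the end of some session. If $u$ starts at $x$ and $v$ ends at $x$, then $u\ne v$ and $(u,v)$ is exposed. Hence $\mathrm{im}\,B_u=\ker A_v$. This subspace therefore depends only on $x$, and we call it $V_x$. Writing $W$ for the transfer matrix between the hubs of $x$ and $y$, we obtain
\begin{align}
WV_x&\subseteq V_y&&\text{if $(x,y)$ has charge $0$},\label{eqn:align}\\
WV_x\oplus V_y&=\bF^n&&\text{if $(x,y)$ is a session}.\label{eqn:sep}
\end{align}

\subsubsection{Each step is invertible}
Take a step with shift $\delta$ and transfer matrix $W$. Let $x$ be its first place with label $0$, and $y$ its second place with label $\delta$. Some session along the step starts at $x$, so $\dim WV_x=k$ by (\ref{eqn:sep}). Then $WV_x=V_y$ by (\ref{eqn:align}). Some session along the step ends at $y$, so the image of $W$ also contains a complement of $V_y$. Thus $W$ is invertible, and (\ref{eqn:align}) always holds with equality.

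The arcs of shift $0$ form a spanning tree of the core. Change bases at the hubs so that these arcs have matrix $I$, and put $X_j=W(o,b_j)$. Then $W(o,c_j)=I+X_j$. The subspace at $(r,i,g)$ no longer depends on $r$, and we denote it by $V^i_g$. The remaining steps give
\begin{align}
X_jV^i_g&=V^i_{g+e_j}&&(g,\ g+e_j\in\Lambda),\label{eqn:X}\\
(I+X_i)V^0_g&=V^i_g&&(g\in\Lambda,\ i\ge1).\label{eqn:sum}
\end{align}
In particular, $X_j^2V^i_0=V^i_0$ for all $i$ and $j$.

\subsubsection{The characteristic is not $2$}
By (\ref{eqn:sep}) and (\ref{eqn:sum}), the $i$th special session requires $(I+X_i)^2V^0_0$ to be a complement of $V^0_0$. For $z\in V^0_0$ we have $(I+X_i)^2z\equiv2X_iz$ modulo $V^0_0$. Hence $2\ne0$ in $\bF$, and
\begin{equation}\label{eqn:comp}
V^0_0\oplus V^0_{e_i}=\bF^n .
\end{equation}

\subsubsection{The matrices commute}
Let $i\ne j$, let $g\in\{0,e_i\}$, and let $z\in V^0_g$. By (\ref{eqn:X}) and (\ref{eqn:sum}),
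\[
X_j(I+X_i)z\in V^i_{g+e_j}=(I+X_i)V^0_{g+e_j}.
\]
So there is $z'\in V^0_{g+e_j}$ with
\[
X_jz+X_jX_iz=z'+X_iz' .
\]
On each side, the first term lies in $V^0_{g+e_j}$ and the second in $V^0_{g+e_i+e_j}$. These subspaces are complementary, since they are the images under $X_j$ of the two subspaces in (\ref{eqn:comp}). Therefore $z'=X_jz$ and $X_jX_iz=X_iX_jz$. By (\ref{eqn:comp}), such vectors $z$ span $\bF^n$, so $X_iX_j=X_jX_i$.

\subsubsection{Each session gives a symmetry}
For $\gamma\in\bF_2^d$, let $X^\gamma$ be the product of the $X_j$ with $\gamma_j=1$. Applying (\ref{eqn:X}) one coordinate at a time gives $V^i_g=X^gV^i_0$ for all $g\in\Lambda$.

We claim that for every $\gamma\ne0$ there is a subspace $U_\gamma$, invariant under all the $X_j^2$, with
\begin{equation}\label{eqn:U}
U_\gamma\oplus X^\gamma U_\gamma=\bF^n .
\end{equation}
For $\gamma=e_i$ this is (\ref{eqn:comp}). Otherwise, consider the ordinary session of charge $\gamma=g+h+\delta$, and let $i$ be the sheet of its end point. Condition (\ref{eqn:sep}) reads $X^\delta V^i_g\oplus V^i_h=\bF^n$, where we use (\ref{eqn:sum}) if the step has type (S3). Apply $X^h$, and recall that the $X_j$ commute and their squares preserve $V^i_0$. This gives (\ref{eqn:U}) with $U_\gamma=V^i_0$.

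\subsubsection{Counting eigenvalues}
Decompose $\bF^n$ into the joint generalized eigenspaces of $X_1^2,\ldots,X_d^2$, and let $Y$ be one of them. Every $X_j$ preserves $Y$, and each $U_\gamma$ is the direct sum of its intersections with these eigenspaces. So (\ref{eqn:U}) gives
\[
Y=(U_\gamma\cap Y)\oplus X^\gamma(U_\gamma\cap Y),
\]
and $X^\gamma$ exchanges the two summands. Conjugate by the map that is $+1$ on one summand and $-1$ on the other. This shows that $X^\gamma|_Y$ is similar to its negative.

Triangularize the commuting matrices $X_j|_Y$ simultaneously. Since $X_j^2|_Y$ has a single eigenvalue, the $t$th diagonal entry of $X_j|_Y$ can be written as $\theta_j(-1)^{s_j(t)}$, with $\theta_j\ne0$ and $s(t)\in\bF_2^d$. Up to a common non-zero factor, the eigenvalues of $X^\gamma|_Y$ are $(-1)^{\gamma\cdot s(t)}$. As $1\ne-1$ in $\bF$, the two signs occur equally often. Thus, in the integers,
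\[
\sum_{t=1}^{\dim Y}(-1)^{\gamma\cdot s(t)}=0\qquad\text{for all }\gamma\ne0 .
\]
By Fourier inversion, $s(t)$ takes every value in $\bF_2^d$ equally often. So $2^d$ divides $\dim Y$. Summing over $Y$ shows that $2^d=n_K$ divides $n$.\hfill$\blacksquare$

\section{Discussion}\label{sec:disc}
Repeating the code of Theorem \ref{thm:upper} gives every multiple of $n_K$ as a length. So in the networks of Section \ref{sec:lower}, the possible lengths of linear codes of rate $1/2$ are exactly the multiples of $n_K$. For any fixed $\epsilon>0$, the same networks achieve rate $1/2-\epsilon$ at length $O(\log K)$. Routing gives symmetric rate only $O((\log K)/K)$, since each of the $2^d-1$ non-isolated sessions must cross one of $3d+1$ hubs.

The threshold on $K$ comes only from Lemma \ref{lem:hall}, and we have not optimized it. Distinct charges are needed only to make the number of sessions exact. For example, when $d=2$ we can serve each of the $376$ requests by its own session of charge $e_1+e_2$. The same proofs then give a $378$-session network that satisfies (A) and has no $(1,2)$ linear code over any field. We do not know the least $K$ for which two channel uses can fail.

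Our codes need centrally chosen coefficients, whereas the scheme of \cite{DVJM} also works with random ones. We give no bound on $p$ and no efficient algorithm for finding the coefficients. The lower bound concerns linear codes of rate exactly $1/2$. Whether the factor $\log K$ in Theorem \ref{thm:approx} is necessary remains open.

\section{Conclusions}\label{sec:conc}
For unit-mincut networks satisfying (A), the rate that asymptotic alignment approaches is attained by a code of length at most $K+1$ over suitable prime fields. For all large $K$, the worst-case length of the shortest linear code of rate $1/2$ on such networks is exactly the largest power of two not exceeding $K+1$.

\end{document}
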